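\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{A short proof of the Bou\'e--Dupuis formula
for exponentially integrable Wiener functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\wm}{\mathcal{W}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
Let $F(B)$ be a real-valued measurable functional of a standard
$d$-dimensional Brownian motion $B=\{B_t\}_{t\ge0}$. Hariya and Watanabe
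(2022) proved the Bou\'e--Dupuis formula for $\log\ex[e^{F(B)}]$ when
$e^{F(B)}$ and $F(B)$ are integrable. We give a short proof of their theorem
from Girsanov's theorem, It\^o's representation theorem and the density of
step processes. It needs no relative entropy, no smoothing of $F$ and no
existence or uniqueness theorem for stochastic differential equations. The
nearly optimal drifts are step feedbacks, switched off when their likelihood
ratio reaches a fixed level. By iterating a variant of this construction, we
also show that the integrability of $e^{F(B)}$ alone suffices, which Hariya
and Watanabe left open.
\end{abstract}

\section{Introduction}\label{s:intro}

Let $B=\{B_t\}_{t\ge0}$ be a standard Brownian motion in $\R^d$. The formula
of Bou\'e and Dupuis \cite{bd} identifies $\log\ex[e^{F(B)}]$, for a bounded
measurable functional $F$ of the path up to time $1$, with the value of a
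control problem: one adds a drift to $B$, receives $F$ of the resulting path,
and pays half the energy of the drift. The formula is a basic tool in large
deviations \cite{bd,bud}, functional inequalities \cite{bor,leh} and quantum
field theory \cite{bg}. Infinite-dimensional versions are found in
\cite{bud,zha}, a survey of extensions in \cite{bsur}, and a recent
$L^p$-analogue in \cite{chk}. Functionals unbounded from below were treated by
\"Ust\"unel \cite{ust}, Hariya \cite{har}, and Hariya and Watanabe \cite{hw},
under successively weaker assumptions. Our main purpose is to give a short
proof of the last of these results.

We first fix the setting. Let $\{\calF^B_t\}$ be the natural filtration of
$B$, augmented by the null events of the underlying probability $\pr$. A
{\it drift} is an $\R^d$-valued $\{\calF^B_t\}$-progressively measurable
process, and $\V$ is the space of drifts $v$ with
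\[
 \|v\|^2:=\ex\left[\int_0^\infty|v_t|^2\,dt\right]<\infty .
\]
For $v\in\V$, put $B^v_t:=B_t+\int_0^tv_s\,ds$. The space $\W$ of continuous
paths $w:[0,\infty)\to\R^d$ with $w(0)=0$ carries the locally uniform
topology, its Borel $\sigma$-field and the Wiener measure $\wm$. For a
measurable $F:\W\to\R$, we write
\[
 J_F(v):=\ex[F(B^v)]-\frac12\|v\|^2
\]
and consider the conditions
\begin{align*}
 \text{(A1)}\ \int_\W e^F\,d\wm<\infty; &&
 \text{(A2)}\ \int_\W F_-\,d\wm<\infty,
\end{align*}
where $F_\pm:=\max\{\pm F,0\}$. Under (A1), $J_F(v)$ is well-defined in
$[-\infty,\infty)$; this is part of Proposition~\ref{p:lower}.

\begin{thm}[{\cite[Theorem~1.1]{hw}}]\label{t:main}
If a measurable $F:\W\to\R$ satisfies {\rm (A1)} and {\rm (A2)}, then
\begin{equation}\label{e:bd}
 \log\ex\bigl[e^{F(B)}\bigr]=\sup_{v\in\V}J_F(v).
\end{equation}
\end{thm}

The harder half of \eqref{e:bd} is to find good drifts. One may suppose that
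$F$ is bounded from above and $\int e^F\,d\wm=1$. By a finite recursion and
one stopping time, we construct drifts $v^n$ such that
\[
 J_F(v^n)=\int_\W(F-G_n)\,e^{G_n}\,d\wm ,
\]
where the functions $G_n$ have a common upper bound and tend to $F$ in
measure. Dominated convergence then gives $J_F(v^n)\to0$, as required.

\begin{rem}\label{r:compare}
The proof in \cite{hw} rests on Lehec's representation of relative entropy
\cite[Proposition~1 and Theorem~7]{leh}. That representation is derived from
Girsanov's theorem and the martingale representation theorem, together with
the lower semicontinuity of entropy, F\"ollmer's entropy identity, the
Clark--Ocone formula, a Lipschitz estimate for the optimal drift and the
Yamada--Watanabe theorem. To these, \cite{hw} adds the duality between entropy
and the logarithmic Laplace transform, and the density of smooth cylinder
functions in a weighted $L^2$-space. Of the results in this list we use only
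the first two. Our debts to earlier arguments are described in
Remark~\ref{r:credit}.
\end{rem}

In \cite[Remark~2.3(1)]{hw}, it is left open whether (A2) is needed. Instead of
switching the drift off at a stopping time, one can continue with a more
accurate one, and repeating this answers the question. We have not found the
following result in the literature.

\begin{thm}\label{t:ext}
Formula \eqref{e:bd} holds for every measurable $F:\W\to\R$ satisfying
{\rm (A1)}.
\end{thm}

Section~\ref{s:proof} contains the whole proof of Theorem~\ref{t:main}, with
the lower bound in Subsection~\ref{ss:lower} and the upper bound in
Subsection~\ref{ss:upper}. Theorem~\ref{t:ext} is proved afterwards, in
Section~\ref{s:ext}.

Throughout, $x\wedge y=\min\{x,y\}$ and $\inf\emptyset=\infty$. A process is
called continuous on $[0,\infty]$ if it is continuous and has a finite limit at
infinity, which is taken as its value there.

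\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

For $v\in\V$, define the integrable random variable
\[
 A(v):=\int_0^\infty v_t\cdot dB_t+\frac12\int_0^\infty|v_t|^2\,dt .
\]
Its mean is $\|v\|^2/2$, so that, whenever either side is defined,
\begin{equation}\label{e:J}
 J_F(v)=\ex[F(B^v)-A(v)].
\end{equation}
By a {\it step feedback} we mean a function
\begin{equation}\label{e:step}
 a_t(w)=\sum_{k=0}^{N-1}\alpha_k(w)\ind_{(t_k,t_{k+1}]}(t),
 \qquad t\ge0,\ w\in\W,
\end{equation}
where $0=t_0<\dots<t_N<\infty$ and each $\alpha_k:\W\to\R^d$ is a bounded
Borel function of $w|_{[0,t_k]}$.

We use three textbook facts; see \cite[Sections~VIII.1 and V.3]{ry} for the
first two and \cite[Section~3.2]{ks} for the third.
\begin{itemize}
\item[(G)] {\it Girsanov's theorem.} If $v$ is a drift and
$\int_0^\infty|v_t|^2\,dt$ is bounded by a constant, then
$\ex[\Phi(B^v)e^{-A(v)}]=\int_\W\Phi\,d\wm$ for every measurable $\Phi\ge0$.
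\item[(R)] {\it It\^o's representation theorem.} For every bounded measurable
$\Phi$ on $\W$, there is $h\in\V$ with
$\Phi(B)=\ex[\Phi(B)]+\int_0^\infty h_t\cdot dB_t$.
\item[(S)] {\it Density of step processes.} The drifts $a(B)$, with $a$ a step
feedback, are dense in $\V$.
\end{itemize}
Fact (S) is the density statement by which the It\^o integral is defined, since
an $\calF^B_t$-measurable variable is a.s.\ a Borel function of $B|_{[0,t]}$.

We localize in the usual way. If $v$ is a drift with
$\int_0^\infty|v_t|^2\,dt<\infty$ a.s., set
\begin{equation}\label{e:loc}
 \rho_n:=\inf\Bigl\{t\ge0;\ \int_0^t|v_s|^2\,ds\ge n\Bigr\},
 \qquad v^{[n]}:=v\ind_{[0,\rho_n]} .
\end{equation}
The events $\{\rho_n=\infty\}$ increase to an event of probability one, and on
$\{\rho_n=\infty\}$ the ordinary and stochastic integrals of $v^{[n]}$ agree
with those of $v$.

\subsection{Lower bound}\label{ss:lower}

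\begin{prop}\label{p:lower}
Assume {\rm (A1)} and let $v\in\V$. Then $F_+(B^v)$ is integrable and
$J_F(v)\le\log\ex[e^{F(B)}]$.
\end{prop}

\begin{proof}
Apply (G) to $v^{[n]}$, restrict the expectation to $\{\rho_n=\infty\}$, and
let $n\to\infty$. Monotone convergence gives
\begin{equation}\label{e:gir}
 \ex\bigl[\Phi(B^v)e^{-A(v)}\bigr]\le\int_\W\Phi\,d\wm
 \quad\text{for all measurable }\Phi\ge0 .
\end{equation}
Taking $\Phi=e^F$, we see that $Y:=F(B^v)-A(v)$ satisfies
$\ex[e^Y]\le\ex[e^{F(B)}]<\infty$. Hence $F_+(B^v)\le e^Y+|A(v)|$ is
integrable, and by \eqref{e:J} and Jensen's inequality,
$J_F(v)=\ex[Y]\le\log\ex[e^{F(B)}]$.
\end{proof}

\subsection{Upper bound}\label{ss:upper}

\begin{prop}\label{p:upper}
Under {\rm (A1)} and {\rm (A2)}, we have
$\log\ex[e^{F(B)}]\le\sup_{v\in\V}J_F(v)$.
\end{prop}

It is enough to treat each $F\wedge n$, because $J_{F\wedge n}\le J_F$ and
$\ex[e^{F(B)\wedge n}]\uparrow\ex[e^{F(B)}]$. After subtracting a constant, we
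may therefore assume that
\begin{equation}\label{e:norm}
 \int_\W e^F\,d\wm=1\quad\text{and}\quad F\le C\ \text{ for some }C\ge0,
\end{equation}
and we have to show that $\sup_vJ_F(v)\ge0$. This reduction preserves (A2) but
does not use it.

By (R), the martingale $M_t:=\ex[e^{F(B)}\mid\calF^B_t]$ equals
$1+\int_0^th_s\cdot dB_s$ for some $h\in\V$, and is thus continuous on
$[0,\infty]$. It never vanishes, since $M_\infty>0$ and a nonnegative
martingale stays at zero once it gets there. So $m_t:=\log M_t$ is continuous
on $[0,\infty]$, with
\[
 m_0=0,\qquad m_t\le C,\qquad m_\infty=F(B).
\]

With a step feedback $a$ we associate its log-likelihood
\[
 \ell^a_t(w):=\int_0^ta_s(w)\cdot dw(s)-\frac12\int_0^t|a_s(w)|^2\,ds,
 \qquad 0\le t\le\infty .
\]
The first integral is a finite sum. Hence $\ell^a_t(w)$ is defined for every
$w\in\W$, is continuous in $t\in[0,\infty]$, and depends only on the path up to
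time $t$. We need two lemmas.

\begin{lem}\label{l:approx}
Assume \eqref{e:norm}. For every $\ve>0$, there is a step feedback $a$ such that
\[
 \pr\Bigl(\sup_{0\le t\le\infty}|\ell^a_t(B)-m_t|\ge\ve\Bigr)<\ve .
\]
\end{lem}

\begin{proof}
Write $L^v_t:=\int_0^tv_s\cdot dB_s-\frac12\int_0^t|v_s|^2\,ds$, so that
$\ell^a(B)=L^{a(B)}$. As $\inf_tM_t>0$, the drift $u:=h/M$ satisfies
$\int_0^\infty|u_t|^2\,dt<\infty$ a.s., and It\^o's formula gives $m=L^u$. By
\eqref{e:loc}, we can fix $\bar u=u^{[n]}\in\V$ such that $m=L^{\bar u}$ outside
an event of probability less than $\ve/2$. The inequalities of Doob and Schwarz
give
\[
 \ex\Bigl[\sup_t\bigl|L^{a(B)}_t-L^{\bar u}_t\bigr|\Bigr]
 \le\Bigl(2+\frac12\|a(B)+\bar u\|\Bigr)\|a(B)-\bar u\| .
\]
By (S), the right-hand side is less than $\ve^2/2$ for some $a$. Markov's
inequality finishes the proof.
\end{proof}

\begin{lem}\label{l:stop}
Let $a$ be a step feedback as in \eqref{e:step}, let $K>0$, and set
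\[
 \tau(w):=\inf\{t\ge0;\ \ell^a_t(w)\ge K\},\qquad
 G(w):=\ell^a_{\tau(w)}(w)\le K .
\]
Then there is a bounded drift $v$, vanishing after time $t_N$, such that
$A(v)=G(B^v)$ a.s.\ and $B^v$ has law $e^G\,d\wm$.
\end{lem}

\begin{proof}
The equation $X_t=B_t+\int_0^ta_s(X)\,ds$ defines a continuous adapted process
by recursion over the grid: on $(t_k,t_{k+1}]$ the integrand is $\alpha_k(X)$,
which is known from $X|_{[0,t_k]}$. Let $\sigma$ be the stopping time $\tau(X)$
and put $v:=a(X)\ind_{[0,\sigma]}$. The paths $B^v$ and $X$ agree up to time
$\sigma$, and so do $\ell^a(B^v)$ and $\ell^a(X)$. Thus $\tau(B^v)=\sigma$ and
\[
 G(B^v)=\ell^a_\sigma(X)
 =\int_0^\sigma v_t\cdot(dB_t+v_t\,dt)-\frac12\int_0^\sigma|v_t|^2\,dt=A(v).
\]
Now (G), with $\Phi e^G$ in place of $\Phi$, reads
$\ex[\Phi(B^v)]=\int_\W\Phi e^G\,d\wm$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Assume \eqref{e:norm}. For $n\ge1$, take $a$ from Lemma~\ref{l:approx} with
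$\ve=1/n$, and let $G_n$ and $v^n$ be given by Lemma~\ref{l:stop} with $K=C+1$.
With probability at least $1-1/n$, we have $\sup_t|\ell^a_t(B)-m_t|<1/n$. In
that case $\ell^a(B)$ never reaches $K$, because $m\le C$, and so
$|G_n(B)-F(B)|<1/n$. Hence $G_n\to F$ in $\wm$-measure. By \eqref{e:J} and
Lemma~\ref{l:stop},
\[
 J_F(v^n)=\ex\bigl[(F-G_n)(B^{v^n})\bigr]=\int_\W(F-G_n)\,e^{G_n}\,d\wm .
\]
The last integrand tends to $0$ in measure. Its modulus is at most
$e^K|F|+\sup_{x\le K}|x|e^x$, which is integrable by (A2) and \eqref{e:norm}.
Therefore $J_F(v^n)\to0$ by dominated convergence.
\end{proof}

Propositions~\ref{p:lower} and \ref{p:upper} prove Theorem~\ref{t:main}. Since
only the drifts of Lemma~\ref{l:stop} were used, we also recover
\cite[Corollary~2.1]{hw}.

\begin{cor}\label{c:bounded}
Under {\rm (A1)} and {\rm (A2)}, the supremum in \eqref{e:bd} is unchanged when
it is restricted to bounded drifts that vanish after a deterministic time.
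\end{cor}

We close the section by indicating where the ingredients come from.

\begin{rem}\label{r:credit}
(1) Obtaining the lower bound from Girsanov's theorem and Jensen's inequality is
standard. Inequality \eqref{e:gir} is used, for instance, in the proof of
\cite[Theorem~2]{ust}.

\noindent
(2) The process $u=h/M$ is F\"ollmer's drift \cite{fol,leh}. The plan of
approximating it by step processes, whose shifts can be inverted by recursion,
goes back to \cite{bd}; see also \cite{zha,har}. Approximation of densities by
means of invertible adapted shifts is studied in \cite[Theorem~3.3]{fuz} and
\cite{hart}.

\noindent
(3) The argument closest to ours is Hariya's \cite{har}. He first smooths $F$,
controlling the error by a uniform bound on the densities
\cite[Lemma~2.8]{har}, and then passes to step processes. That bound is lost in
the second stage, where H\"older's inequality requires $F_-\in L^p(\wm)$ for
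some $p>1$ \cite[Lemma~2.10]{har}. Stopping a likelihood ratio is a classical
device; our point is to do it {\it after} the passage to step processes. The
stopped feedback is still explicitly solvable, and the single bound
$G_n\le K$ controls the reward and the energy together, so that no smoothing and
no moment estimates for the densities are needed.
\end{rem}

\section{Removal of assumption (A2)}\label{s:ext}

In this section we prove Theorem~\ref{t:ext}. Assumption (A2) entered
Section~\ref{s:proof} only in the final application of dominated convergence.
We replace that step by an almost sure estimate.

\begin{prop}\label{p:path}
Let $F:\W\to\R$ be measurable and satisfy \eqref{e:norm}. For every $\ve>0$,
there is $v\in\V$ such that $|F(B^v)-A(v)|\le\ve$ a.s.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:ext}]
The lower bound is Proposition~\ref{p:lower}. For the upper bound we may assume
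\eqref{e:norm}, and then the drift of Proposition~\ref{p:path} has
$J_F(v)\ge-\ve$ by \eqref{e:J}.
\end{proof}

To prove the proposition, we need to evaluate $m$ along drifted paths. Taking
an indicator function for $\Phi$ in \eqref{e:gir} shows that
\begin{equation}\label{e:ac}
 \wm(E)=0\ \text{ implies }\ \pr(B^v\in E)=0\quad\text{for every }v\in\V .
\end{equation}
For each rational $s\ge0$, choose a Borel function $f_s\le C$ of $w|_{[0,s]}$
with $f_s(B)=m_s$ a.s., taking $f_0=0$. Let $\W_0$ be the set of $w$ for which
$s\mapsto f_s(w)$ is uniformly continuous on bounded sets of rationals and tends
to $F(w)$ as $s\to\infty$. This is a Borel set with $\wm(\W_0)=1$. For
$w\in\W_0$, extend $f_t(w)$ to $t\in[0,\infty]$ by continuity. Then $f_t\le C$,
$f_\infty=F$, and $f_t$ takes the same value at two paths of $\W_0$ that agree
up to time $t$. By \eqref{e:ac}, for every $v\in\V$, the path $B^v$ lies in
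$\W_0$ a.s., so $f_t(B^v)$ is adapted and continuous on $[0,\infty]$.

\begin{proof}[Proof of Proposition~\ref{p:path}]
For $n\ge1$, let $a^n$ be the step feedback of Lemma~\ref{l:approx} for
$\ve_n:=2^{-n-1}\ve$, and put
\[
 D^n_t:=\ell^{a^n}_t-f_t,\qquad
 E_n:=\Bigl\{w\in\W_0;\ \sup_t|D^n_t(w)|\ge\ve_n\Bigr\}.
\]
Then $\wm(E_n)<\ve_n$, so $\bigcap_nE_n$ is $\wm$-null.

We follow $a^n$ as long as $|D^n|<\ve_n$, and then change to $a^{n+1}$. To be
precise, start with $\sigma_0=0$ and $v^0=0$. Given a stopping time
$\sigma_{n-1}$ and a drift $v^{n-1}\in\V$ vanishing after it, solve
\[
 X^n_t=B^{v^{n-1}}_t+\int_0^t\ind_{\{s>\sigma_{n-1}\}}\,a^n_s(X^n)\,ds
\]
by recursion over the grid of $a^n$, as in Lemma~\ref{l:stop}. The drift of
$X^n$ belongs to $\V$, so we may define
\begin{align*}
 \sigma_n&:=\inf\{t\ge\sigma_{n-1};\ |D^n_t(X^n)|\ge\ve_n\},\\
 v^n&:=v^{n-1}+a^n(X^n)\ind_{(\sigma_{n-1},\sigma_n]}\in\V .
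\end{align*}
The path $X^n$ agrees with $B^{v^{n-1}}$ up to time $\sigma_{n-1}$, and with
$B^{v^n}$ up to time $\sigma_n$.

Consider $R_n:=A(v^n)-f_{\sigma_n}(B^{v^n})$, so that $R_0=0$. Since
$dX^n_t=dB_t+a^n_t(X^n)\,dt$ after time $\sigma_{n-1}$, the computation in
Lemma~\ref{l:stop} gives
\[
 A(v^n)-A(v^{n-1})
 =\ell^{a^n}_{\sigma_n}(X^n)-\ell^{a^n}_{\sigma_{n-1}}(X^n),
\]
and hence
\[
 R_n-R_{n-1}=D^n_{\sigma_n}(X^n)-D^n_{\sigma_{n-1}}(X^n).
\]
This vanishes if $\sigma_n=\sigma_{n-1}$. Otherwise both terms on the right have
modulus at most $\ve_n$, by the definition of $\sigma_n$ and continuity on
$[0,\infty]$. As $\sum_n2\ve_n=\ve$, we obtain
\begin{equation}\label{e:R}
 |R_n|\le\ve\quad\text{a.s.\ for all }n .
\end{equation}

In particular, $\|v^n\|^2/2=\ex[A(v^n)]\le C+\ve$. By monotone convergence, the
drift
\[
 v:=\sum_{n=1}^\infty a^n(X^n)\ind_{(\sigma_{n-1},\sigma_n]}
\]
belongs to $\V$. It satisfies $v\ind_{[0,\sigma_n]}=v^n$, so $B^v$ agrees with
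$X^n$ up to time $\sigma_n$. On $\{\sigma_n<\infty\}$ we therefore have
$|D^n_{\sigma_n}(B^v)|\ge\ve_n$, and thus $B^v\in E_n$, a.s. But
$\pr(B^v\in\bigcap_nE_n)=0$ by \eqref{e:ac}. Consequently, with probability one,
$\sigma_n=\infty$ for some $n$. For such an $n$ we have $R_n=A(v)-F(B^v)$, and
\eqref{e:R} is the assertion.
\end{proof}

\begin{rem}
Unlike Theorem~\ref{t:main}, Corollary~\ref{c:bounded} fails without (A2). The
function $F(w)=-\exp(|w(1)|^2)$ satisfies (A1), and the left-hand side of
\eqref{e:bd} is finite. If $v\in\V$ is bounded by $K$, however, then
$|B^v_1|\ge\max\{|B_1|-K,0\}$, whence $J_F(v)=-\infty$. Unbounded drifts are thus
unavoidable in Theorem~\ref{t:ext}.
\end{rem}

\end{document}
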